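\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfone}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Short proofs of the near-optimal rates for\\
group distributionally robust optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group distributionally robust optimization (DRO) minimizes the largest expected loss
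among several groups. Soma, Gatmiry, Gupta, and Jegelka determined its convergence rate
for convex losses up to a logarithmic factor. We prove their upper and lower bounds from
first principles. For the main upper bound, we use a quadratic update of the group weights,
for which a single one-step inequality replaces the usual combination of a regret bound, a
bias estimate, and a concentration lemma. This gives their explicit constants at the same
cost per iteration. For the lower bound, the AM--GM inequality replaces the
information-theoretic argument.
\end{abstract}

\section{Introduction}
A model with small average loss can still serve some part of the population badly. Group
DRO guards against this by training for the group with the largest loss
\citep{Sagawa2020}. Its sample complexity was determined, up to a logarithmic factor, by
\citet{Soma2022}; see also \citet{Carmon2022}, \citet{Haghtalab2022}, and
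\citet{Zhang2023}.

The difficulty in the upper bound is that the worst group for the output depends on the
samples, so it does not suffice to control each fixed group in expectation. The usual remedy
is to prove a regret bound for estimated losses and then to show that the estimates are
reliable for all groups at once. The difficulty in the lower bound is that the algorithm
queries groups adaptively, which is usually handled by the chain rule for relative entropy.
Can both difficulties be met by a direct calculation?

\paragraph{Contributions.}
Let $\Theta\subseteq\R^n$ be closed and convex, and let $\ell(\theta;z)$ be a loss that is
convex in $\theta$. There are $m\ge2$ distributions $P_1,\dots,P_m$, and an oracle call
returns a fresh sample from any one of them. Given a closed convex set $Q$ of probability
vectors that contains the uniform one, the \emph{generalized group DRO} problem of
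\citet{Soma2022} is
\begin{equation}\label{eq:dro}
  v^*:=\min_{\theta\in\Theta}\max_{q\in Q}L(\theta,q),\qquad
  L(\theta,q):=\sum_{i=1}^m q_iL_i(\theta),\qquad
  L_i(\theta):=\E_{z\sim P_i}[\ell(\theta;z)].
\end{equation}
Group DRO is the case where $Q$ is the whole simplex. Write $G$ for the Lipschitz constant
of the loss, $[0,M]$ for its range, $D$ for the diameter of $\Theta$, and $T$ for the number
of oracle calls. We prove the following.

\begin{itemize}
\item The main upper bound of \citet[Theorem~2]{Soma2022}: group DRO can be solved to
expected error $\sqrt{2(G^2D^2+2M^2m\log m)/T}$, using one sample, one projection, and
$O(m+n)$ further operations per iteration (Theorem~\ref{thm:main}). Table~\ref{tab:main}
compares our proof with earlier ones.
\item Their logarithm-free bound for a weaker gap \citep[Theorems~3 and~4]{Soma2022},
again with their constants, and for every $Q$ (Theorem~\ref{thm:weak}).
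\item Their lower bound $\Omega(\sqrt{(G^2D^2+M^2m)/T})$ \citep[Theorem~5]{Soma2022}, with
an explicit constant and without information theory (Theorem~\ref{thm:lb}).
\end{itemize}

The simplifications are in the first and third items. No regret bound, concentration
inequality, or earlier lower bound is quoted in any proof. We treat the upper bounds as
guarantees on error and cost: we keep the sampling scheme and the update of $\theta$ from
\citet{Soma2022}, but change the update of $q$. Their Theorem~1, an intermediate bound for
mirror descent with a general regularizer, is then not needed, and we do not reprove it.

\begin{table}[t]
\centering\small
\caption{Proofs of the bound $cM\sqrt{mT\log m}$ on the expected regret of the group
weights, which is the hard part of the main upper bound.}\label{tab:main}
\medskip
\begin{tabular}{p{0.27\textwidth}|p{0.45\textwidth}|p{0.16\textwidth}}
method & steps in the proof & constant $c$\\\hline
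EXP3.P, quoted by \citet{Soma2022}
 & regret bound for estimates kept bounded by forced exploration; bias estimate;
   concentration; integration of the tail
 & $\sqrt2$ stated,\newline $O(1)$ proved\\[0.5em]
EXP3-IX \citep{Neu2015}, used by \citet{Zhang2023}
 & regret bound for estimates; bias estimate; concentration
 & $2\sqrt2$\\[0.5em]
\textbf{Ours (Theorem~\ref{thm:main})}
 & one-step inequality \eqref{eq:key} for the true losses
 & $\sqrt2$
\end{tabular}
\end{table}

\subsection{Our techniques}
\textbf{Algorithms.}
We multiply the weight of the sampled group by $\phi(x)=1+x+x^2/2$, where $x$ is a centered,
importance-weighted loss. We then normalize and mix in a small constant $\gamma$ on every
coordinate. The analysis follows the \emph{reciprocal} of each weight. Since
$1/\phi(x)\le\phi(-x)$ for all real $x$, the expected change of a reciprocal is controlled by
two moments of $x$, however large $x$ is. For a group sampled with probability $q_j$, the
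second moment contributes $+\gamma/q_j$ to the relative change, and the mixing contributes
$-\gamma/q_j$. These cancel. What remains says that the reciprocal shrinks in expectation at
the rate at which the true regret against that group grows. The reciprocal of a probability
is at least one, so the regret has a small exponential moment, and this handles the random
worst group.

\textbf{Lower bound.}
We compare an instance with fair noise against $m-1$ alternatives, each of which biases the
noise of one group. Each likelihood ratio depends on the queries of the algorithm, but their
\emph{product} does not, because every observation enters exactly one of them. The AM--GM
inequality therefore bounds their average from below by a function of $T$ fair coins.

\subsection{Related work}
\citet{Soma2022} derive their main upper bound from the guarantee for EXP3.P
\citep{Auer2002,Bubeck2012}. \citet{Carmon2022} reach the same order by stochastic mirror
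descent with clipped gradients. \citet{Zhang2023} pointed out dependency issues in early
analyses and used EXP3-IX, and the revised version of \citet{Haghtalab2022} also relies on
high-probability bandit bounds. The shortest earlier route we know goes through the analysis
of EXP3-IX by \citet{Neu2015}, with Jensen's inequality in place of a union bound, as in
\citet[Appendix~E.2]{Jin2026}. The constant $2\sqrt2$ for EXP3-IX is recorded in
\citet[Lemma~17]{Hanneke2026}.

The ingredients of our update have earlier sources. The inequality $\phi(x)\phi(-x)\ge1$
underlies the mean estimator of \citet{Catoni2012}. Polynomial updates for bandits, with
second-order corrections, are studied by \citet{Zimmert2024} for pseudo-regret. The mixing
step is the fixed share of \citet{Herbster1998}, which also appears in EXP3.S. Here it does
the job of the bonus proportional to $1/q_j$ in EXP3.P \citep{Auer2002}. Our analysis is
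closest to those of \citet{Dani2006}, who control the true regret against an arm by the
logarithm of its weight, and \citet{Foster2022}, whose exploration-by-optimization objective
covers both stability and estimation error by one exponential moment. We add a closed-form
update for which such a moment is bounded in a few lines. Theorem~\ref{thm:weak} uses the
familiar Tsallis potential \citep{Audibert2009,Zimmert2021}, and only its multiplier is
different.

The lower bound of \citet{Soma2022} selects a rarely queried group and applies Le Cam's
method, Pinsker's inequality, and the chain rule. It quotes \citet{Agarwal2012} for the term
$GD/\sqrt T$. We keep their idea of linear losses with opposite slopes, and we average over
the biased group as in \citet{Auer2002}. We have not seen the AM--GM step elsewhere. For the
term $GD/\sqrt T$ we use the textbook no-free-lunch argument \citep[Chapter~5]{Shalev2014}.

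\paragraph{Notations.}
We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the probability simplex, $\bfe_j$ for the
standard basis vectors, and $\bfone$ for their sum. Norms and the projection $\proj_\Theta$
are Euclidean. The symbol $\E_t$ denotes expectation given the first $t-1$ iterations.

\section{Examples covered by the results}\label{sec:examples}
We recall two choices of $Q$ from \citet{Soma2022}.

\paragraph{Group DRO.}
For $Q=\Delta_m$, the objective in \eqref{eq:dro} is $\max_iL_i(\theta)$. All three of our
theorems apply.

\paragraph{Weighted ranking of group losses.}
Let $Q$ be the convex hull of the permutations of a vector $\alpha\in\Delta_m$ with
$\alpha_1\ge\dots\ge\alpha_m$. The objective gives weight $\alpha_i$ to the $i$th largest
group loss. The average of the $k$ largest losses, or empirical CVaR, is a special case.
Theorem~\ref{thm:weak} applies to these permutahedra.

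\section{Algorithms}
Section~\ref{sec:general} gives the part that our two algorithms share.
Sections~\ref{sec:gdro} and~\ref{sec:weak} give the two updates of the group weights.

\subsection{Algorithm for the general case}\label{sec:general}
Algorithm~\ref{alg:general} runs projected stochastic gradient descent on a changing mixture
$q_t$ of the groups. We work throughout under the hypotheses of \citet{Soma2022}.

\begin{algorithm}[ht]
\caption{Template for problem \eqref{eq:dro}}\label{alg:general}
\begin{algorithmic}[1]
\REQUIRE $\theta_1\in\Theta$, step sizes $\eta_{\theta,1}\ge\dots\ge\eta_{\theta,T}>0$ and
$\eta_q>0$.
\STATE $q_1\gets\bfone/m$
\FOR{$t=1,\dots,T$}
  \STATE Draw $i_t\sim q_t$ and then $z_t\sim P_{i_t}$.
  \STATE $\theta_{t+1}\gets
     \proj_\Theta\bigl(\theta_t-\eta_{\theta,t}\nabla_\theta\ell(\theta_t;z_t)\bigr)$
  \STATE $x_t\gets\eta_q\bigl(2\ell(\theta_t;z_t)-M\bigr)\,\bfe_{i_t}/q_{t,i_t}$
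  \STATE Compute a positive vector $q_{t+1}\in Q$ by \eqref{eq:update} or
     \eqref{eq:update2}.
\ENDFOR
\RETURN $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{assump}
For every $z$, the function $\ell(\cdot\,;z)$ is convex and differentiable, with
$0\le\ell\le M$ and $\|\nabla_\theta\ell\|\le G$ on $\Theta$. The set $\Theta$ has diameter at
most $D$.
\end{assumption}

For $u\in Q$, define
\[
  \eps_T(u):=L(\bar\theta,u)-v^*,\qquad
  \eps_T:=\max_{u\in Q}\eps_T(u),\qquad
  R_t(u):=\sum_{s=1}^t\bigl(L(\theta_s,u)-L(\theta_s,q_s)\bigr).
\]
Thus $\eps_T$ is the optimality gap, and $R_t(u)$ is the regret of the group weights against
$u$. For a saddle point $(\theta^*,q^*)$, the quantity $\eps_T(q^*)$ is the weaker gap of
\citet{Soma2022}. The standard analysis of gradient descent \citep{Zinkevich2003}, repeated
in Appendix~\ref{app:prelim}, reduces both gaps to the regret.

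\begin{lemma}\label{lem:reduce}
Let $B_T:=\frac{G^2}{2}\sum_{t=1}^T\eta_{\theta,t}+\frac{D^2}{2\eta_{\theta,T}}$. Then
$T\E[\eps_T]\le B_T+\E[\max_{u\in Q}R_T(u)]$, and $T\E[\eps_T(u)]\le B_T+\E[R_T(u)]$ for every
fixed $u\in Q$.
\end{lemma}

Both updates are written in terms of
\[
  \phi(x):=1+x+\frac{x^2}{2}>0\qquad\text{and}\qquad\gamma:=\frac{\eta_q^2M^2}{2}.
\]

\subsection{Algorithm for group DRO}\label{sec:gdro}
For $Q=\Delta_m$ we use the following update, which takes $O(m)$ arithmetic operations:
\begin{equation}\label{eq:update}
  w_{t+1,j}=\frac{q_{t,j}\,\phi(x_{t,j})}{\sum_kq_{t,k}\,\phi(x_{t,k})}\quad(j\in[m]),
  \qquad
  q_{t+1}=\frac{w_{t+1}+\gamma\bfone}{1+m\gamma}.
\end{equation}

\begin{theorem}\label{thm:main}
For $Q=\Delta_m$, Algorithm~\ref{alg:general} with update \eqref{eq:update} satisfies
\[
  \E[\eps_T]\le\frac1T\left(\frac{G^2}{2}\sum_{t=1}^T\eta_{\theta,t}
  +\frac{D^2}{2\eta_{\theta,T}}+\frac{mM^2}{2}\eta_qT+\frac{\log m}{\eta_q}\right).
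\]
In particular, the step sizes $\eta_{\theta,t}=\frac{D}{G\sqrt T}$ and
$\eta_q=\sqrt{\frac{2\log m}{mM^2T}}$ give
\[
  \E[\eps_T]\le\frac{GD+M\sqrt{2m\log m}}{\sqrt T}
  \le\sqrt2\,\frac{\sqrt{G^2D^2+2M^2m\log m}}{\sqrt T}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\paragraph{Comparison to EXP3.P and EXP3-IX.}
The analyses of those algorithms introduce cumulative loss estimates, bound the regret with
respect to them, and then return to the true losses twice: once for the learner and once for
the best group. Our proof has no cumulative estimates, so neither return step occurs. It also
needs no bound on the size or sign of $x_t$. We can therefore center the loss at $M/2$, which
is the reason that our constant is half that of EXP3-IX.

\subsection{Algorithm for weighted rankings and other sets $Q$}\label{sec:weak}
To remove the logarithm for the weaker gap, we apply the same multiplier to the square roots
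of the weights:
\begin{equation}\label{eq:update2}
  \tilde r_{t,j}=(1+\gamma)\sqrt{q_{t,j}}\;\phi\bigl(\sqrt{q_{t,j}}\,x_{t,j}\bigr),
  \qquad
  q_{t+1}=\argmin_{q\in Q}\sum_{j=1}^m\Bigl(\frac{q_j}{\tilde r_{t,j}}-2\sqrt{q_j}\Bigr).
\end{equation}
The minimizer is positive, because at a point with a zero coordinate the objective has slope
$-\infty$ toward $\bfone/m$.

\begin{theorem}\label{thm:weak}
For every $Q$ and every fixed $u\in Q$, in particular for $u=q^*$,
Algorithm~\ref{alg:general} with update \eqref{eq:update2} satisfies
\[
  \E[\eps_T(u)]\le\frac1T\left(\frac{G^2}{2}\sum_{t=1}^T\eta_{\theta,t}
  +\frac{D^2}{2\eta_{\theta,T}}+\sqrt m\,M^2\eta_qT+\frac{\sqrt m}{\eta_q}\right).
\]
With $\eta_{\theta,t}=\frac{D}{G\sqrt T}$ and $\eta_q=\frac1{M\sqrt T}$, this is at most
$\sqrt{2(G^2D^2+4M^2m)/T}$.
\end{theorem}
The proof is in Appendix~\ref{app:weak}.

\paragraph{Projection step.}
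The minimization in \eqref{eq:update2} is the Bregman projection of $(\tilde r_{t,j}^2)_j$
onto $Q$ for the Tsallis entropy. \citet{Soma2022} call the same subroutine, so the cost of an
iteration is unchanged. It amounts to one scalar equation for the simplex, and to the method
of \citet{Lim2016} for a permutahedron.

\section{Lower bound for group DRO}\label{sec:lb}
For an instance of group DRO, let $\gap(\theta):=\max_iL_i(\theta)-v^*$.

\begin{theorem}\label{thm:lb}
Let $m\ge2$, $T\ge1$, and $G,D,M>0$. For every randomized algorithm that makes at most $T$
adaptive oracle calls, there is an instance satisfying Assumption~\ref{assump} on which its
output $\hat\theta$ has
\[
  \E[\gap(\hat\theta)]\ge\frac1{128}\min\left\{M,\;GD,\;
  \max\left\{\frac{GD}{\sqrt T},\;M\sqrt{\frac mT}\right\}\right\}.
\]
\end{theorem}

No gap can exceed $\min\{M,GD\}$, so this truncation, which \citet{Soma2022} leave implicit,
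is necessary. The set $\Theta$, including its dimension, is part of the instance.

\paragraph{Proof outline.}
For the term $M\sqrt{m/T}$, the set $\Theta$ is an interval. Its left end is optimal when all
noise is fair, and its right end is optimal when one of the first $m-1$ groups is biased. By
AM--GM, at least half of all outcome sequences are at least half as likely under a randomly
placed bias as under fair noise. On those sequences no output suits both cases. For the term
$GD/\sqrt T$, we hide $2T$ signs and reveal one per sample. Appendix~\ref{app:lb} has the
full proof.

\section{Conclusion}
The near-optimal rate for group DRO follows from gradient descent and two elementary
observations. Under a quadratic update with mixing, the reciprocal weights track the true
regret. In the hard instances, the product of the likelihood ratios is the same for every
query strategy.

\begin{thebibliography}{99}\small
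\bibitem[Agarwal et~al.(2012)]{Agarwal2012}
A.~Agarwal, P.~L. Bartlett, P.~Ravikumar, and M.~J. Wainwright.
Information-theoretic lower bounds on the oracle complexity of stochastic convex
optimization. \emph{IEEE Transactions on Information Theory}, 58(5):3235--3249, 2012.

\bibitem[Audibert and Bubeck(2009)]{Audibert2009}
J.-Y. Audibert and S.~Bubeck.
Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Auer et~al.(2002)]{Auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Bubeck and Cesa-Bianchi(2012)]{Bubeck2012}
S.~Bubeck and N.~Cesa-Bianchi.
Regret analysis of stochastic and nonstochastic multi-armed bandit problems.
\emph{Foundations and Trends in Machine Learning}, 5(1):1--122, 2012.

\bibitem[Carmon and Hausler(2022)]{Carmon2022}
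Y.~Carmon and D.~Hausler.
Distributionally robust optimization via ball oracle acceleration.
In \emph{NeurIPS}, 2022. arXiv:2203.13225.

\bibitem[Catoni(2012)]{Catoni2012}
O.~Catoni.
Challenging the empirical mean and empirical variance: a deviation study.
\emph{Annales de l'IHP, Probabilit\'es et Statistiques}, 48(4):1148--1185, 2012.

\bibitem[Dani and Hayes(2006)]{Dani2006}
V.~Dani and T.~P. Hayes.
How to beat the adaptive multi-armed bandit. arXiv:cs/0602053, 2006.

\bibitem[Foster et~al.(2022)]{Foster2022}
D.~J. Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan.
On the complexity of adversarial decision making.
In \emph{NeurIPS}, 2022. arXiv:2206.13063.

\bibitem[Haghtalab et~al.(2022)]{Haghtalab2022}
N.~Haghtalab, M.~I. Jordan, and E.~Zhao.
On-demand sampling: Learning optimally from multiple distributions.
In \emph{NeurIPS}, 2022. Revised version: arXiv:2210.12529.

\bibitem[Hanneke and Wang(2026)]{Hanneke2026}
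S.~Hanneke and K.~Wang.
A complete characterization of learnability for adversarial noisy bandits.
arXiv:2605.09200, 2026.

\bibitem[Herbster and Warmuth(1998)]{Herbster1998}
M.~Herbster and M.~K. Warmuth.
Tracking the best expert. \emph{Machine Learning}, 32(2):151--178, 1998.

\bibitem[Jin(2026)]{Jin2026}
T.~Jin.
Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action
sets. arXiv:2609.15170, 2026.

\bibitem[Lim and Wright(2016)]{Lim2016}
C.~H. Lim and S.~J. Wright.
Efficient Bregman projections onto the permutahedron and related polytopes.
In \emph{AISTATS}, 2016.

\bibitem[Neu(2015)]{Neu2015}
G.~Neu.
Explore no more: Improved high-probability regret bounds for non-stochastic bandits.
In \emph{NIPS}, 2015. arXiv:1506.03271.

\bibitem[Sagawa et~al.(2020)]{Sagawa2020}
S.~Sagawa, P.~W. Koh, T.~B. Hashimoto, and P.~Liang.
Distributionally robust neural networks for group shifts: On the importance of
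regularization for worst-case generalization. In \emph{ICLR}, 2020.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{Shalev2014}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem[Soma et~al.(2022)]{Soma2022}
T.~Soma, K.~Gatmiry, S.~Gupta, and S.~Jegelka.
Near-optimal algorithms for group distributionally robust optimization and beyond.
arXiv:2212.13669, 2022.

\bibitem[Zhang et~al.(2023)]{Zhang2023}
L.~Zhang, H.~Bai, P.~Zhao, T.~Yang, and Z.-H. Zhou.
Stochastic approximation approaches to group distributionally robust optimization and
beyond. arXiv:2302.09267, 2023.

\bibitem[Zimmert and Marinov(2024)]{Zimmert2024}
J.~Zimmert and T.~V. Marinov.
Incentive-compatible bandits: Importance weighting no more. arXiv:2405.06480, 2024.

\bibitem[Zimmert and Seldin(2021)]{Zimmert2021}
J.~Zimmert and Y.~Seldin.
Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits.
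\emph{Journal of Machine Learning Research}, 22(28):1--49, 2021.

\bibitem[Zinkevich(2003)]{Zinkevich2003}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Preliminaries on no-regret dynamics}\label{app:prelim}
\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Let $\theta^*$ attain the minimum in \eqref{eq:dro}, and put
$d_t=\|\theta_t-\theta^*\|^2\le D^2$. The loss is convex and the projection is nonexpansive, so
\[
  \ell(\theta_t;z_t)-\ell(\theta^*;z_t)
  \le\ip{\nabla_\theta\ell(\theta_t;z_t)}{\theta_t-\theta^*}
  \le\frac{d_t-d_{t+1}}{2\eta_{\theta,t}}+\frac{\eta_{\theta,t}G^2}{2}.
\]
Since $1/\eta_{\theta,t}$ is nondecreasing, the right sides sum to at most $B_T$. The left side
has conditional mean $L(\theta_t,q_t)-L(\theta^*,q_t)\ge L(\theta_t,q_t)-v^*$. Hence
$S:=\sum_t(L(\theta_t,q_t)-v^*)$ satisfies $\E[S]\le B_T$. By convexity,
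$T\eps_T(u)\le S+R_T(u)$ for all $u\in Q$ simultaneously. Take expectations, with or without
first maximizing over $u$.
\end{proof}

\section{Omitted proofs}
Write $\eta=\eta_q$ and $a_{t,j}=\eta\,(2L_j(\theta_t)-M)$, so that
$2\eta R_t(u)=\sum_{s\le t}\ip{u-q_s}{a_s}$. We use three facts:
\begin{equation}\label{eq:facts}
  \E_t[x_{t,j}]=a_{t,j},\qquad
  \E_t\Bigl[\frac{x_{t,j}^2}{2}\Bigr]\le\frac{\gamma}{q_{t,j}},\qquad
  \frac1{\phi(x)}\le\phi(-x)\quad(x\in\R).
\end{equation}
The first two hold because $i_t=j$ with probability $q_{t,j}$ and $|2\ell-M|\le M$. The third
holds because $\phi(x)\phi(-x)=1+x^4/4$. Within one iteration we drop the subscript $t$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Set $w_1=\bfone/m$, so that $q_t=(w_t+\gamma\bfone)/(1+m\gamma)$ also for $t=1$. With
$Z=\sum_kq_k\phi(x_k)$, we have
\[
  \frac{q_j}{w_{t+1,j}}=\frac{Z}{\phi(x_j)}\le Z-1+\frac1{\phi(x_j)}.
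\]
Indeed, the two sides differ by $(Z-1)(1-1/\phi(x_j))$, which is zero if $j\ne i_t$ and equals
$q_j(\phi(x_j)-1)^2/\phi(x_j)$ if $j=i_t$. Now \eqref{eq:facts} and the definition of $q$ give,
respectively,
\[
  \E_t\Bigl[\frac{q_j}{w_{t+1,j}}\Bigr]\le1+\ip qa-a_j+m\gamma+\frac{\gamma}{q_j}
  \qquad\text{and}\qquad
  \frac{w_j}{q_j}=1+m\gamma-\frac{\gamma}{q_j}.
\]
Apply $1+y\le e^y$ to each and multiply. The terms $\gamma/q_j$ cancel, leaving
\begin{equation}\label{eq:key}
  \E_t\Bigl[\frac{w_{t,j}}{w_{t+1,j}}\Bigr]
  \le\exp\bigl(\ip{q_t-\bfe_j}{a_t}+2m\gamma\bigr).
\end{equation}
Thus $\exp(2\eta R_t(\bfe_j)-2m\gamma t)/w_{t+1,j}$ is a supermartingale that starts at $m$.
As $w_{T+1,j}\le1$, we get $\E[e^{2\eta R_T(\bfe_j)}]\le me^{2m\gamma T}$. By Jensen's
inequality,
\[
  \E\Bigl[\max_jR_T(\bfe_j)\Bigr]
  \le\frac1{2\eta}\log\sum_{j=1}^m\E\bigl[e^{2\eta R_T(\bfe_j)}\bigr]
  \le\frac{\log m+m\gamma T}{\eta}
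  =\frac{\log m}{\eta}+\frac{mM^2}{2}\eta T.
\]
The affine function $R_T$ attains its maximum over $\Delta_m$ at a vertex, so
Lemma~\ref{lem:reduce} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:weak}}\label{app:weak}
By Lemma~\ref{lem:reduce}, it suffices to show that
$\E[R_T(u)]\le\sqrt m/\eta+\sqrt m\,M^2\eta T$. Since $R_T(u)\le MT$, we may assume
$\eta M\le1$. Then $|a_j|\le1$ and $\gamma\le1/2$. For positive vectors $r$, let
\[
  V(r)=\sum_{j=1}^m\Bigl(\frac{u_j}{r_j}+r_j\Bigr).
\]
Put $r_j=\sqrt{q_{t,j}}$ and $p_j=\sqrt{q_{t+1,j}}$. The optimality condition in
\eqref{eq:update2} gives $\sum_j(u_j-p_j^2)(1/\tilde r_j-1/p_j)\ge0$, and hence
\[
  V(\tilde r)-V(p)
  \ge\sum_j\Bigl(\frac{p_j^2}{\tilde r_j}-2p_j+\tilde r_j\Bigr)
  =\sum_j\frac{(p_j-\tilde r_j)^2}{\tilde r_j}\ge0.
\]
By \eqref{eq:facts}, $\E_t[\phi(\pm r_jx_j)]\le1+\gamma\pm r_ja_j$, and so
\[
  \E_t\Bigl[\frac1{\tilde r_j}\Bigr]\le\frac1{r_j}-\frac{a_j}{1+\gamma},\qquad
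  \E_t[\tilde r_j]\le(1+\gamma)^2r_j+(1+\gamma)q_ja_j.
\]
Using $\sum_jr_j\le\sqrt m$ and then $m\ge2$, we obtain
\[
  \E_t[V(p)]-V(r)\le\ip{q-u}{a}+2\gamma+(2\gamma+\gamma^2)\sqrt m
  \le\ip{q-u}{a}+4\gamma\sqrt m.
\]
The potential starts at $2\sqrt m$ and stays nonnegative. Summing over $t$ gives
$2\eta\E[R_T(u)]\le2\sqrt m+4\gamma\sqrt m\,T$, which is the required bound.\qed

\section{Omitted proofs in Section~\ref{sec:lb}}\label{app:lb}
Theorem~\ref{thm:lb} follows by taking the larger of the two bounds below.

\subsection{The term $M\sqrt{m/T}$}
Let $k=m-1$, $\delta=\frac12\min\{1,\,GD/M,\,\sqrt{m/T}\}$, and $\rho=M\delta/8$. Take
$\Theta=[0,D]$ and write $y=\theta/D$. A sample is a pair of signs $(b,\sigma)$, and
\[
  \ell(\theta;b,\sigma)=\frac M2+\frac M4\,\sigma+\rho\,b\,y .
\]
Assumption~\ref{assump} holds since $\rho\le\min\{M/4,GD\}$. We set $b=-1$ in groups
$1,\dots,k$ and $b=+1$ in group $m$. There are $k+1$ instances.
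\begin{itemize}
\item In instance $0$, the sign $\sigma$ is fair in every group. The objective is
$M/2+\rho y$, so the gap is $\rho y$.
\item In instance $j\in[k]$, the sign $\sigma$ has mean $\delta$ in group $j$ and is fair
elsewhere. The objective is $M/2+\rho(2-y)$, so the gap is $\rho(1-y)$.
\end{itemize}
Write $\E^{(j)}$ for expectation in instance $j$. Group $m$ is the same in all instances and
can be simulated, so we may assume that the algorithm makes exactly $T$ queries, all to groups
in $[k]$.

Fix its internal randomness. The queries $i_t$ and the output $\hat y=\hat\theta/D$ are then
functions of the observed signs $(\sigma_1,\dots,\sigma_T)$. Such a sequence has probability
$2^{-T}$ in instance $0$ and $2^{-T}\Lambda_j$ in instance $j$, where
$\Lambda_j=\prod_{t:\,i_t=j}(1+\delta\sigma_t)$. At least half of all sequences have
$\sum_t\sigma_t\ge0$, and for these the AM--GM inequality gives
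\[
  \bar\Lambda:=\frac1k\sum_{j=1}^k\Lambda_j
  \ge\prod_{t=1}^T(1+\delta\sigma_t)^{1/k}
  \ge(1-\delta^2)^{T/(2k)}\ge2^{-\delta^2T/k}\ge\frac12 .
\]
Here we used $1-s\ge4^{-s}$ for $s\in[0,\frac12]$, and $\delta^2T\le m/4\le k$. Consequently,
\[
  \E^{(0)}[\gap(\hat\theta)]+\frac1k\sum_{j=1}^k\E^{(j)}[\gap(\hat\theta)]
  =\rho\,\E^{(0)}\bigl[\hat y+(1-\hat y)\bar\Lambda\bigr]
  \ge\rho\,\E^{(0)}\bigl[\min\{1,\bar\Lambda\}\bigr]\ge\frac\rho4 .
\]
Averaging over the internal randomness preserves this inequality. Some instance therefore has
expected gap at least $\rho/8=\frac1{128}\min\{M,\,GD,\,M\sqrt{m/T}\}$.\qed

\subsection{The term $GD/\sqrt T$}
Let $n=2T$, $h=D/(2\sqrt n)$, $g=\min\{G,\,M/(2h)\}$, and $\Theta=[-h,h]^n$. Draw
$\xi\in\{\pm1\}^n$ uniformly. In every group, a sample is a uniformly random element $z$ of
$\{\xi_1\bfe_1,\dots,\xi_n\bfe_n\}$, and $\ell(\theta;z)=M/2-g\ip z\theta$.
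Assumption~\ref{assump} holds, and
\[
  \gap(\hat\theta)=\frac gn\sum_{j=1}^n\bigl(h-\xi_j\hat\theta_j\bigr)
\]
is a sum of nonnegative terms. At least $n/2$ of the signs $\xi_j$ are never observed. Given
the observations and the internal randomness, these signs are still fair, so each
corresponding term has conditional mean $h$. Hence, for some $\xi$, the expected gap is at
least $gh/2\ge\frac16\min\{M,\,GD/\sqrt T\}$.\qed

\end{document}
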